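\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[1]{\langle #1 \rangle}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\ts}{\theta^{\star}}

\title{A short proof for robust and private stochastic linear bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  We revisit batched stochastic linear bandits in which rewards must be kept
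  locally private and a random fraction $\alpha$ of the observations is
  overwritten by an adversary. Charisopoulos, Esfandiari and Mirrokni bounded the
  regret in this setting by means of high-dimensional robust mean estimation. We
  give an elementary proof of their theorem that uses only clipping and ordinary
  least squares. Corruptions enter the argument through one application of
  Markov's inequality. The same proof covers both of their client models,
  improves their term $\max\{\sqrt{\alpha d},\alpha d\}$ to
  $\min\{\sqrt{\alpha d},\alpha d\}$, and needs neither independent corruptions
  nor knowledge of $\alpha$.
\end{abstract}

\section{Introduction}

A bandit learner repeatedly picks an action, sees a noisy reward, and tries to do
nearly as well as the best fixed action. When the rewards come from people, three
constraints arise together. The participants may not trust the learner with their
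data, some of their reports may be faulty or forged, and the learner may be able
to revise its plan only a few times.

Charisopoulos, Esfandiari and Mirrokni~\cite{CEM23} gave a linear bandit algorithm
that meets all three constraints. It runs a spectral filter for robust mean
estimation inside each round of arm elimination. The analysis imports a guarantee
for the filter~\cite{PBR19}, and then relates the filtered mean to least squares
through a covariance bound, a vector Bernstein inequality and several error
decompositions.

In this paper we show that none of these steps is needed. We analyze a simpler
algorithm, using no outside result other than the existence of sparse approximate
G-optimal designs, which~\cite{CEM23} also uses. The rest of this section fixes the
model, states the results and describes the earlier ideas on which they rest.

\subsection{Problem formulation and guarantees}

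The action set $\cA\subset\R^d$ consists of $K$ vectors of norm at most $1$. After
decreasing $d$ if necessary, $\cA$ spans $\R^d$, so $K\ge d$. The learner has a
budget of $T\ge2$ pulls. Pulling $a_t$ generates the reward
\[
  r_t=\ip{a_t,\ts}+\eta_t,
\]
where $\ts$ is unknown and $\norm{\ts}\le1$. Let $a^\star$ maximize $\ip{a,\ts}$
over $\cA$. The \emph{gap} of $a$ is $\Delta_a:=\ip{a^\star-a,\ts}$, and the
\emph{regret} is $R_T:=\sum_{t=1}^T\Delta_{a_t}$.

\paragraph{Batches and clients.}
The pulls of a batch are chosen before any of their rewards is seen. Given the
history before the batch, its noise terms are independent and satisfy
$\E e^{u\eta_t}\le e^{u^2/2}$ for all $u\in\R$. Rewards are held by clients, in one
of two ways:
\begin{itemize}
  \item[\textbf{(M1)}] every pull has its own client;
  \item[\textbf{(M2)}] all pulls of the same action belong to one client.
\end{itemize}
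At the end of a batch, each client involved sends one real number to the learner.

\paragraph{Robustness.}
An adversary may overwrite a reward before its client sees it, or a message before
the learner sees it. The new values are arbitrary. A pull is \emph{corrupted} if
its reward or its client's message is overwritten. We assume only that, in a batch
of $n$ pulls, the number $N$ of corrupted pulls satisfies
\begin{equation}
  \E[N\mid\text{history before the batch}]\le\alpha n.
  \label{eq:adversary}
\end{equation}
In~\cite{CEM23} each observation is overwritten independently with probability
$\alpha<1/4$. This is a special case of~\eqref{eq:adversary}, whether an
observation is taken to be a reward or a message.

\paragraph{Differential privacy.}
A protocol is \emph{$\eps$-locally differentially private} ($\eps$-LDP) if, for
any request by the learner, changing one of a client's rewards changes the density
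of its message by a factor of at most $e^\eps$. In our protocol each reward enters
one message and requests are determined by earlier messages. Changing one reward
therefore alters just one factor in the joint density of the messages. The action
sequence is a function of the messages, so it is $(\eps,0)$-differentially private
in the sense of~\cite[Definition~1.1]{CEM23}. As usual, this guarantee concerns
what the protocol releases, and not what an adversary who sees raw rewards may
disclose.

\medskip
We first state the results with $\tilde O$ hiding powers of $\log(KT)$.
Theorems~\ref{thm:M1} and~\ref{thm:M2} give the logarithmic factors.

\begin{theorem}[Informal]\label{thm:M1-informal}
  Under (M1), there is an $\eps$-LDP algorithm that uses at most
  $\lceil\log T\rceil$ batches, is not given $\alpha$, and satisfies
  \[
    \E R_T=\tilde O\left(\Big[\sqrt{dT}+T\min\{\sqrt{\alpha d},\alpha d\}\Big]
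    \Big(1+\frac1\eps\Big)\right).
  \]
\end{theorem}

This implies the main theorem of~\cite{CEM23} (Theorem~1.3 there), which has a
maximum in place of the minimum.\footnote{Statement numbers refer to the arXiv
version of~\cite{CEM23}. The proof of Theorem~3.4 there derives a confidence width
containing $d\sqrt\alpha$ and then continues with $\sqrt{\alpha d}+\alpha d$. We do
not see how to justify that step; the present proof establishes the stated rate
independently.} Dispensing with knowledge of $\alpha$ was left open in that paper.

\begin{theorem}[Informal]\label{thm:M2-informal}
  Under (M2), there is an $\eps$-LDP algorithm that uses at most
  $\lceil\log T\rceil$ batches, is not given $\alpha$, and satisfies
  \[
    \E R_T=\tilde O\left(\sqrt{dT}+\frac d\eps
    +T\min\{\sqrt{\alpha d},\alpha d\}\right).
  \]
\end{theorem}

This implies~\cite[Theorem~1.4]{CEM23}, whose bound includes the terms $d\sqrt T$,
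$d/\eps$ and $d^{3/2}\sqrt\alpha\,T$.

\subsection{Related work}

The closest work is~\cite{CEM23}, and we know of no other written proof of its
theorems. The individual tools that we use are known, and we credit them here.

\paragraph{Privacy and clipping.}
Hanna et al.~\cite{HGFD22} combine arm elimination with the Laplace
mechanism~\cite{DMNS06}, adding noise either to single rewards or to per-action
sums. They assume bounded rewards and no corruptions. Our algorithm is essentially
theirs with two clipping steps added. For multi-armed bandits, Wu et
al.~\cite{WZTW23} obtain both central privacy and robustness from truncation and
Laplace noise. Zhou and Zhang~\cite{ZZ24} treat the local model, distinguish
corruption before and after privatization, and truncate at both the client and the
server. Li, Berrett and Yu~\cite{LBY23} study the link between local privacy and
contamination in statistical estimation.

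\paragraph{Corruptions in linear bandits.}
Bounding the effect of bounded errors on least squares over a G-optimal design is
the basis of the elimination algorithms of Lattimore, Szepesv\'ari and
Weisz~\cite{LSW20}, Bogunovic et al.~\cite{BLKS21} and Liu et al.~\cite{LTWW24}.
The last of these pays $\tilde O(dC)$ for a known corruption budget $C$, and refers
to~\cite{WDZ22} for a reduction from unbounded to bounded corruptions. One could
try to derive the (M1) bound by feeding clipped private rewards to these
algorithms. That route requires their regret theorems, together with a bound on the
bias of the reports or a high-probability corruption budget. Our direct argument
needs neither bound. It also applies to (M2), where one forged message can spoil a
large share of a batch.

\paragraph{Elimination after a failure.}
Active sets are nested, so a late estimation error cannot undo earlier progress.
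This idea underlies elimination with unknown misspecification~\cite{CKJ21,ZZJ21}.
The recent preprint~\cite{AE26} charges a first failure at accuracy $\gamma$ a
regret of $O(T\gamma)$, and uses this to tune confidence levels. Our Fact~2 is the
same accounting. Our contribution is to observe that, with this accounting, a
first-moment bound on the corruptions suffices.

\subsection{Notation}

We write $\norm{x}_M^2:=\ip{x,Mx}$, and $x\lesssim y$ if $x\le Cy$ for an absolute
constant $C$. Logarithms are natural. The map $\clip_h$ is the projection of $\R$
onto $[-h,h]$; it is $1$-Lipschitz. The distribution $\mathsf{Lap}(s)$ has density
$e^{-|x|/s}/(2s)$. Throughout,
\[
  L:=\log(2KT)>1,\qquad \tau:=1+2\sqrt{\log T},\qquad \gamma_i:=2^{-i}.
\]

\subsection{G-optimal designs and coresets}

We use the following standard result (\cite[Lemma~3.9]{Todd16}; see
also~\cite[Section~4]{LSW20}). There is an integer $k=k(d)$, with
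$d\le k\lesssim d\log\log(16d)$, such that every finite nonempty $S\subset\R^d$
carries an efficiently computable distribution $\pi$ with
\[
  |\supp\pi|\le k,\qquad \max_{a\in S}\norm{a}^2_{M(\pi)^{-1}}\le2d,
  \qquad\text{where } M(\pi):=\sum_{v\in S}\pi(v)vv^\top.
\]
Here $\supp\pi$ has the same span as $S$, and all inverses are taken on this span.

For $m>0$, the \emph{$m$-coreset} of $S$ contains $\lceil m(\pi(v)+1/k)\rceil$
copies of each $v\in\supp\pi$. The term $1/k$ plays the role of the truncation
parameter in~\cite{BLKS21,CEM23}: every action that appears does so at least $m/k$
times. The size $n$ of the coreset and its Gram matrix $V\succeq mM(\pi)$ satisfy
\begin{equation}
  m\le n\le2m+k,\qquad \max_{a\in S}\norm{a}^2_{V^{-1}}\le\frac{2d}{m}.
  \label{eq:coreset}
\end{equation}

\section{Algorithm and main results}

Algorithm~\ref{alg:main} is textbook arm elimination~\cite[Chapter~22]{LS20} run on
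clipped, noisy reports. The client clips to obtain privacy, and the learner clips
to limit the damage from a forged message. The parameters $P,Q,b$ are set in
Section~\ref{sec:bandits} and do not depend on $\alpha$.

\begin{algorithm}[ht]
  \caption{Arm elimination with clipped least squares}
  \label{alg:main}
  \begin{algorithmic}[1]
    \STATE \textbf{Input:} $\cA$, $T$, noise scale $s>0$, parameters $P,Q,b$.
      Set $\cA_0:=\cA$.
    \FOR{$i=1,2,\dots$, halting as soon as $T$ pulls have been made}
      \STATE Pull the $m_i$-coreset of $\cA_{i-1}$, where
        $m_i:=P/\gamma_i^2+Q/\gamma_i$.
      \STATE Each client $c$ holds a set $I_c$ of these pulls, all of one action
        $v_c$. It sees possibly overwritten rewards $\tilde r_t$, draws a fresh
        independent $\xi_c\sim\mathsf{Lap}(s)$, and sends
        \[
          \sum_{t\in I_c}\clip_\tau(\tilde r_t)+\xi_c.
        \]
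      \STATE From the possibly overwritten messages $y_c$, compute
        \[
          \bar y_c:=\clip_{b|I_c|}(y_c),\qquad
          V:=\sum_c|I_c|\,v_cv_c^\top,\qquad
          \widehat\theta_i:=V^{-1}\sum_c\bar y_c\,v_c.
        \]
      \STATE Set $\cA_i:=\{a\in\cA_{i-1}:
        \ip{a'-a,\widehat\theta_i}\le2\gamma_i\text{ for all }a'\in\cA_{i-1}\}$.
    \ENDFOR
  \end{algorithmic}
\end{algorithm}

\subsection{Our approach}

The usual way to make elimination robust is to widen the confidence intervals until
they hold with high probability despite the corruptions. This calls for tail bounds
on the adversary's influence, and for the value of $\alpha$. We keep the intervals
as they are and allow them to fail.

In a batch of $n$ pulls, one corrupted pull moves each estimated mean reward by
$O(bd/n)$. The expected total displacement is therefore $O(\alpha db)$. By Markov's
inequality, corruptions spoil a batch of target accuracy $\gamma$ with probability
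$O(\alpha db/\gamma)$. This probability grows as $\gamma$ shrinks. However, if that
batch is the first to fail, all remaining arms already have gap $O(\gamma)$, and the
failure costs only $O(T\gamma)$. The two factors of $\gamma$ cancel.

\subsection{Clipped least squares with fixed designs}\label{sec:regression}

The next proposition is our only probabilistic estimate. It concerns one batch,
conditionally on the preceding history, and is proved in
Appendix~\ref{app:regression}.

\begin{proposition}\label{prop:batch}
  Consider a batch of $n\le T$ pulls forming a coreset of $S\subseteq\cA$. Suppose
  that $\norm{a}^2_{V^{-1}}\le\mu$ for all $a\in S$, that $|I_c|\ge\ell>0$ for all
  clients $c$, and that $\gamma>0$ and $b$ satisfy
  \begin{equation}
    8L\mu\Big(1+\frac{4s^2}{\ell}\Big)\le\gamma^2,\qquad
    8L\mu s\le\gamma,\qquad
    b\ge\tau+\frac{2s\log T}{\ell}.
    \label{eq:conditions}
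  \end{equation}
  Then the estimate $\widehat\theta$ computed by Algorithm~\ref{alg:main} obeys
  \[
    \Prob\Big(\max_{a\in S}|\ip{a,\widehat\theta-\ts}|>\gamma\Big)
    \le\frac4T+\frac{4\alpha b\mu n}{\gamma}.
  \]
\end{proposition}

\section{Privacy and regret guarantees}\label{sec:bandits}

Changing one reward from $r$ to $r'$ shifts the center of one Laplace density by at
most $\min\{2\tau,|r-r'|\}$, and a shift by $h$ changes that density by a factor of
at most $e^{h/s}$. Hence, in both models, Algorithm~\ref{alg:main} with
$s=2\tau/\eps$ is $\eps$-LDP for arbitrary real rewards. The smaller scale
$s=2/\eps$ used in~\cite{CEM23} gives this guarantee, both there and here, for
changes with $|r-r'|\le2$. We bound the regret for every $s>0$, which covers both
choices.

Let $n_i$ be the number of pulls made in batch $i$. Let $F_i$ be the event that
batch $i$ \emph{fails}, meaning that $\widehat\theta_i$ is computed and
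$|\ip{a,\widehat\theta_i-\ts}|>\gamma_i$ for some $a\in\cA_{i-1}$. The following
two facts hold on every run.

\paragraph{Fact 1: Until a batch fails, surviving arms are good.}
If none of $F_1,\dots,F_i$ occurs, then $a^\star\in\cA_i$ and
$\Delta_a\le4\gamma_i$ for all $a\in\cA_i$. This is true for $i=0$ because gaps are
at most $2$. For the inductive step, $a^\star\in\cA_{i-1}$ and the absence of $F_i$
give
\[
  \ip{a-a^\star,\widehat\theta_i}\le2\gamma_i-\Delta_a
  \qquad\text{for all }a\in\cA_{i-1}.
\]
The right side is at most $2\gamma_i$, so $a^\star$ survives. If $a$ survives, the
left side is at least $-2\gamma_i$, so $\Delta_a\le4\gamma_i$.

\paragraph{Fact 2: A late failure is cheap.}
By Fact~1, if no batch before $i$ fails, each pull in batch $i$ has gap at most
$4\gamma_{i-1}=8\gamma_i$. If batch $j$ is the first to fail, all later pulls still
lie in $\cA_{j-1}$ and so have gap at most $8\gamma_j$. Therefore
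\begin{equation}
  R_T\le8\sum_in_i\gamma_i+8T\sum_i\gamma_i\mathbf 1\{F_i\}.
  \label{eq:pathwise}
\end{equation}

Inserting Proposition~\ref{prop:batch} into~\eqref{eq:pathwise} gives the lemma
below. Each of the two theorems then follows by checking~\eqref{eq:conditions}.
These calculations are in Appendix~\ref{app:bandits}.

\begin{lemma}\label{lem:regret}
  Let $P\ge16dL$ and $Q\ge0$. Suppose that~\eqref{eq:conditions} holds in every
  batch $i$ with $\gamma=\gamma_i$, $\mu=2d/m_i$ and some
  $0<\ell\le\min_c|I_c|$. Then Algorithm~\ref{alg:main} uses at most
  $\lceil\log T\rceil$ batches, and
  \[
    \E R_T\lesssim\sqrt{PT}+Q\log T
    +T\min\big\{\sqrt{\alpha db},\ \alpha db\log T\big\}.
  \]
\end{lemma}

\subsection{Regret under (M1)}

\begin{theorem}\label{thm:M1}
  Under (M1), let $s>0$ and set $P=16(1+4s^2)dL$, $Q=0$ and $b=\tau+2s\log T$. Then
  Algorithm~\ref{alg:main} uses at most $\lceil\log T\rceil$ batches, and
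  \[
    \E R_T\lesssim(1+s)\sqrt{dTL}
    +T\min\big\{\sqrt{\alpha db},\ \alpha db\log T\big\}.
  \]
\end{theorem}

For $s=2\tau/\eps$ we have
$\sqrt b\le b\lesssim\sqrt{\log T}\,(1+\eps^{-1}\log T)$, and
Theorem~\ref{thm:M1-informal} follows. In particular,
\[
  \E R_T\lesssim\sqrt{dTL}\Big(1+\frac{\sqrt{\log T}}{\eps}\Big)
  +T\sqrt{\alpha d\log T}\Big(1+\frac{\log T}{\eps}\Big).
\]
The parameter $\delta$ in the explicit bound of~\cite[Theorem~3.4]{CEM23} is chosen
in its proof to be $O(1/(KT^2))$, so $\log(1/\delta)\gtrsim L$. Our bound is thus no
larger than that one, including the logarithmic factors.

\subsection{Regret under (M2)}

\begin{theorem}\label{thm:M2}
  Under (M2), let $s>0$ and set $P=32dL$, $Q=16sL\sqrt{dk}$ and
  $b=\tau+\sqrt{k/d}$. Then Algorithm~\ref{alg:main} uses at most
  $\lceil\log T\rceil$ batches, and
  \[
    \E R_T\lesssim\sqrt{dTL}+sL\sqrt{dk}\,\log T
    +T\min\big\{\sqrt{\alpha db},\ \alpha db\log T\big\}.
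  \]
\end{theorem}

Taking $s=2\tau/\eps$ gives Theorem~\ref{thm:M2-informal}. The explicit bound
of~\cite[Theorem~3.9]{CEM23} has a free parameter $\nu$. Since
$(1+\nu k)/\sqrt\nu\ge2\sqrt k$, that bound is always at least of order
\[
  \sqrt{dkTL}+\eps^{-1}L\sqrt{dk}\,\log T+Td\sqrt\alpha\,(\sqrt k+\sqrt L).
\]
With the same noise scale $s=2/\eps$, and hence the same privacy guarantee,
Theorem~\ref{thm:M2} is at least as good term by term. Protecting changes of
unbounded size multiplies our middle term by $\tau$.

\section{Conclusion}

The regret guarantees of~\cite{CEM23} can be attained by ordinary least squares on
clipped reports. The proof consists of a Chernoff bound for the noise, Markov's
inequality for the corruptions, and the fact that active sets only shrink. It treats
both client models at once, and the algorithm never uses $\alpha$.

We do not claim that the corruption term is optimal. For independent corruptions
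under (M1), the misspecification bounds of~\cite{LSW20} point to $\alpha\sqrt d$ in
place of $\alpha d$. Our argument uses only the first-moment
condition~\eqref{eq:adversary} and makes no attempt to exploit independence.

\appendix

\section{Proofs from Section~\ref{sec:regression}}\label{app:regression}

\begin{proof}[Proof of Proposition~\ref{prop:batch}]
Fix $a\in S$ and put $w_c:=\ip{a,V^{-1}v_c}$. Since $v_c\in S$, Cauchy--Schwarz and
the definition of $V$ give
\begin{equation}
  |w_c|\le\mu,\qquad
  \sum_c|I_c|\,w_c^2=\norm{a}^2_{V^{-1}}\le\mu,\qquad
  \sum_c|I_c|\,w_cv_c=a.
  \label{eq:weights}
\end{equation}
Let $z_c:=\sum_{t\in I_c}r_t+\xi_c$ be the message that client $c$ would send with
no clipping and no adversary. By the last identity in~\eqref{eq:weights},
\begin{equation}
  \ip{a,\widehat\theta-\ts}=W_a+\sum_cw_c(\bar y_c-z_c),\qquad
  W_a:=\sum_cw_c\Big(\xi_c+\sum_{t\in I_c}\eta_t\Big).
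  \label{eq:split}
\end{equation}

\emph{The noise.} For $|su|\le1/2$ we have
$\E e^{u\xi_c}=(1-s^2u^2)^{-1}\le e^{2s^2u^2}$. Take $\lambda:=4L/\gamma$. The
second condition in~\eqref{eq:conditions} gives $|s\lambda w_c|\le1/2$. By
independence, \eqref{eq:weights} and the first condition,
\[
  \log\E e^{\pm\lambda W_a}
  \le\frac{\lambda^2}{2}\sum_cw_c^2\big(|I_c|+4s^2\big)
  \le\frac{8L^2\mu}{\gamma^2}\Big(1+\frac{4s^2}{\ell}\Big)\le L.
\]
Thus $\Prob(|W_a|>\gamma/2)\le2e^{L-\lambda\gamma/2}=1/(KT)$. Outside an event of
probability at most $1/T$, we have $|W_a|\le\gamma/2$ for all $a\in S$.

\emph{The corruptions.} We have
$\Prob(|r_t|>\tau)\le\Prob(|\eta_t|>2\sqrt{\log T})\le2/T^2$ and
$\Prob(|\xi_c|>2s\log T)=1/T^2$. So, outside an event of probability at most $3/T$,
all $|r_t|\le\tau$ and all $|\xi_c|\le2s\log T$. Assume these bounds. The third
condition in~\eqref{eq:conditions} then gives $|z_c|\le b|I_c|$. If $N_c$ is the
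number of corrupted pulls in $I_c$, we claim that
\[
  |\bar y_c-z_c|\le2bN_c.
\]
If the message was overwritten, then $N_c=|I_c|$ and both numbers lie in
$[-b|I_c|,b|I_c|]$. Otherwise $|y_c-z_c|\le2\tau N_c\le2bN_c$, and the learner's
clipping is $1$-Lipschitz and fixes $z_c$. This proves the claim.

Hence the second term of~\eqref{eq:split} is at most $2b\mu N$ in absolute value,
simultaneously for all $a\in S$. By~\eqref{eq:adversary} and Markov's inequality,
$\Prob(2b\mu N>\gamma/2)\le4\alpha b\mu n/\gamma$. A union bound over the three
exceptional events finishes the proof.
\end{proof}

\section{Proofs from Section~\ref{sec:bandits}}\label{app:bandits}

\subsection{Proof of Lemma~\ref{lem:regret}}

\begin{proof}
By~\eqref{eq:coreset}, a completed batch $i$ has $n_i\ge m_i\ge4^{i+1}$. So batch
$i+1$ starts only if $4^{i+1}<T$, and there are at most $B:=\lceil\log T\rceil$
batches. Since $K\ge d$, we have $k\lesssim dL\le m_i$, and therefore
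$n_i\lesssim m_i$.

Split the first sum in~\eqref{eq:pathwise} according to whether $\gamma_i$ exceeds
$x:=\sqrt{P/T}$:
\[
  \sum_in_i\gamma_i\lesssim Tx+\sum_{i\le B:\ \gamma_i>x}\Big(\frac P{\gamma_i}+Q\Big)
  \le Tx+\frac{2P}{x}+BQ=3\sqrt{PT}+BQ.
\]
For the second sum, note that $\mu n_i=2dn_i/m_i\lesssim d$.
Proposition~\ref{prop:batch}, averaged over the history, gives
$\Prob(F_i)\le4/T+\min\{1,\beta/\gamma_i\}$, where $\beta:=C\alpha db$ and $C$ is an
absolute constant. Since $\min\{\gamma_i,\beta\}\le\sqrt{\beta\gamma_i}$ and
$\sum_{i\ge1}\sqrt{\gamma_i}<3$,
\[
  \sum_i\gamma_i\Prob(F_i)\le\frac4T+\sum_{i=1}^B\min\{\gamma_i,\beta\}
  \le\frac4T+\min\{3\sqrt\beta,\ B\beta\}.
\]
Taking expectations in~\eqref{eq:pathwise} proves the lemma.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:M1}}

\begin{proof}
Take $\ell=1$ and $\mu=2d/m_i$, so that $8L\mu=\gamma_i^2/(1+4s^2)$. The first and
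third conditions in~\eqref{eq:conditions} hold with equality. The second holds
because $s\le1+4s^2$ and $\gamma_i\le1$. Apply Lemma~\ref{lem:regret}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:M2}}

\begin{proof}
Each client holds at least $\ell:=m_i/k$ pulls. Take $\mu=2d/m_i$. From
$m_i\ge32dL/\gamma_i^2$ and $m_i\ge16sL\sqrt{dk}/\gamma_i$ we get
\[
  8L\mu\Big(1+\frac{4s^2}{\ell}\Big)
  =\frac{16dL}{m_i}+\frac{64dkLs^2}{m_i^2}
  \le\frac{\gamma_i^2}{2}+\frac{\gamma_i^2}{4L}\le\gamma_i^2.
\]
The second lower bound on $m_i$, with $k\ge d$ and $\log T\le L$, also gives
\[
  8L\mu s=\frac{16dLs}{m_i}\le\gamma_i\sqrt{d/k}\le\gamma_i,\qquad
  \frac{2s\log T}{\ell}\le\frac{2sLk}{m_i}\le\sqrt{k/d}.
\]
So~\eqref{eq:conditions} holds, and Lemma~\ref{lem:regret} applies.
\end{proof}

\end{document}
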